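# One-shot sampling is query-optimal, up to a constant factor, for OneMax under any i.i.d. additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voting algorithm solves noisy OneMax from a single batch of uniformly random strings. We ask how much is lost by never adapting the queries. For independent additive noise with a known distribution, the loss is at most an absolute constant factor. The distribution is otherwise arbitrary and may depend on the string length $n$. We prove that the number of evaluations needed to identify the optimum is

$$\Theta\left(\max_{1\le k\le n}\frac{k\ln(en/k)}{I(S_k;S_k+N)}\right),$$

where $N$ is the noise, $S_k$ is a sum of $k$ random signs and $I$ is mutual information. The lower bound holds for all adaptive algorithms. The upper bound uses uniform sampling followed by maximum likelihood, with no restriction on computation time. It follows that Voting is optimal for Gaussian noise of variance $\sigma^2\ge n$, whereas uniform noise of the same variance has the smaller complexity $\Theta(\sigma\sqrt n)$. We extend the result to noise that varies within a known convex, weakly compact family. We also show that adaptation can save a factor of order $n$ if the noise level depends on the fitness.

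**Keywords:** Black box complexity, Noise, One-shot optimisation, Voting

## 1. Introduction

A black box algorithm learns about its objective function only by submitting search points to an oracle, and its cost is the number of points submitted [1]. For the OneMax class, the objective is

$$f_z(x)=|\{i:x_i=z_i\}|,\qquad x\in\{0,1\}^n,$$

where the target $z$ is hidden. With exact answers, $\Theta(n/\ln n)$ queries are necessary and sufficient, and uniformly random queries attain this bound [2,3].

With additive *posterior noise*, the oracle returns $f_z(x)+N$, where $N$ is drawn afresh from a distribution $\eta$ at each evaluation. Much of the work on this problem concerns upper bounds for Gaussian noise of variance $\sigma^2$. Resampling [4] gives $O(\sigma^2n)$ evaluations for $\sigma\ge1$. The compact genetic algorithm has runtime polynomial in $n$ and $\sigma$ [5], and the Paired Crossover EA needs $O(n\ln^2n)$ evaluations when $\sigma^2=n$ [6].

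Rowe and Aishwaryaprajna [7] introduced the Voting algorithm, which takes a bitwise majority over the winners of tournaments between random strings. It needs $O(n\ln n)$ evaluations when the variance is at most $3n/8$, and $O(\sigma^2\ln n)$ for unimodal noise of larger variance. In [8], which is our starting point, they showed that it withstands several other noise models. They also pointed out that it is a *one-shot* algorithm: all its queries are chosen before any answer is seen. Nevertheless, its bounds were better than those known for the adaptive algorithms in their comparison.

This raises two questions. What is the best possible runtime for a given noise distribution? And is there any distribution for which adaptation does substantially better than random sampling? We answer both.

Let $Q(n,\eta)$ be the least $T$ for which some randomised adaptive algorithm, knowing $\eta$, makes $T$ queries and outputs $z$ with probability at least $2/3$ for every $z$. Let $S_k$ be a sum of $k$ independent uniform signs, independent of $N$, and put

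$$I_k=I(S_k;S_k+N),\qquad M(n,\eta)=\max_{1\le k\le n}\frac{k\ln(en/k)}{I_k}.$$

Each $I_k$ is positive, since no probability distribution is invariant under a non-zero shift. Our results are as follows.

- *Every additive noise distribution.* There are absolute constants $c,C>0$ such that
$$cM(n,\eta)\le Q(n,\eta)\le CM(n,\eta)$$
for all $n\ge2$ and all probability distributions $\eta$ on $\mathbb R$. One batch of uniform random queries attains the upper bound (Theorems 1 and 2). If $M\le e^{\sqrt n}$, the optimal expected time until the optimum is first evaluated is also $\Theta(M)$ (Theorem 3).
- *Standard noise shapes.* We evaluate the formula for scale families including Gaussian, Cauchy, uniform and exponential noise (Theorem 4 and Table 1).
- *Unknown and changing noise.* Suppose the noise law may vary, independently of the queries, within a known convex and weakly compact family. Then the complexity has the same order as for the hardest single member (Theorem 5).
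- *Fitness-dependent noise.* If the variance may depend on $f_z(x)$, two rounds of queries can be better than one by a factor $\Omega(n)$ (Theorem 6).

These results count evaluations only. Our algorithm needs to know the noise distribution, or the family containing it, and its final step examines all $2^n$ strings.

The closest earlier results come from information theory. Ratios like those defining $M$ are familiar from non-adaptive group testing [9,10]. For the closely related pooled data problem, Scarlett and Cevher [11] proved a lower bound of this form for non-adaptive designs under general noise. They left matching upper bounds open, noting that the available techniques required sparse targets. Li, Sangwan, Li and Mazumdar [12] give matching orders for non-adaptive counting queries with Gaussian noise and targets of weight $n^\theta$, $\theta<1$. Compton and Schramm [13] prove Hellinger-type lower bounds for regression with random Gaussian covariates and symmetric unimodal noise. Limits on the value of adaptation are known under Gaussian noise, both for multiple access channels [14] and for sparse estimation [15]. We know of no earlier bound against adaptive algorithms that is tight for all noise distributions.

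The difficulty in the lower bound is that earlier answers make the unknown bits dependent, and an adaptive query might exploit this. We give away extra information about the target before each query, so that its fitness is again concentrated. A potential function pays for this information, however many queries are made.

The underlying decomposition is in the spirit of Austin [16], and uses Marton's method of deriving concentration from entropy [17]. Comparing arbitrary channel inputs with one standard input is an idea of Zamir and Erez [18]. Their half-bit bound is additive, and we need a multiplicative one because $I_k$ may be tiny. The upper bound uses Gallager's form of the union bound [19].

## 2. The one-shot algorithm

In this section we describe the algorithm and bound its runtime. Throughout, $n\ge2$, logarithms are natural, and $\ln_+x=\max(\ln x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $H$ for entropy and $D$ for relative entropy, and use their standard properties [20].

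Fix a $\sigma$-finite measure $\nu$, invariant under integer shifts, with respect to which $\eta$ has a finite density $p$. One always exists: take counting measure on the integer part times the law of the fractional part of $N$. If $\eta$ has an ordinary density, Lebesgue measure will do. Densities and their integrals are taken with respect to $\nu$.

**Algorithm 1:** One-shot maximum likelihood.

```
for t = 1, ..., T do
    Choose x_t in {0,1}^n uniformly at random;
end
Evaluate x_1, ..., x_T, obtaining y_1, ..., y_T;
for each u in {0,1}^n do
    L(u) = product over t of p(y_t - f_u(x_t));
end
Return a string maximising L, with ties broken at random;
```

If $u$ is at distance $k$ from $z$, then $f_z(x_t)-f_u(x_t)$ is distributed as $S_k$. We therefore start with some estimates for $w_k(s)=\Pr(S_k=s)$.

**Lemma 1.** *For $s,s'$ in the support of $S_k$,*

$$\frac{e^{-s^2/k}}{\sqrt{2k}}\le w_k(s)\le\frac{2e^{-s^2/(4k)}}{\sqrt k},\tag{1}$$

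$$w_{8k}(s+s')\ge\tfrac18e^{-s^2/(4k)}w_k(s'),\qquad (1+s^2/k)\,w_k(s)\le Cw_{9k}(s).\tag{2}$$

**Proof.** For $|s|<k$, put $j=(k+s)/2$. The standard entropy bound on binomial coefficients [20, Lemma 17.5.1] gives

$$w_k(s)\ge \frac{e^{-kd}}{\sqrt{8j(k-j)/k}},\qquad d=D\big(\mathrm{Ber}(j/k)\,\|\,\mathrm{Ber}(1/2)\big)\le (s/k)^2.$$

This gives the lower bound in (1). For $|s|=k$ use $2^{-k}\ge e^{-k}$.

For $s\ge0$,

$$\frac{w_k(s+2)}{w_k(s)}=\frac{k-s}{k+s+2}\le e^{-2(s+1)/(k+1)}\le e^{-(s+1)/k}.$$

Hence $w_k(s)e^{s^2/(4k)}$ is non-increasing in $|s|$ on the support. The central probability is at most $1/\sqrt k$, so the upper bound follows.

Both parts of (2) follow from (1), the first using $(s+s')^2\le2s^2+2s'^2$. □

For densities $a,b$, let $\Delta(a,b)=\int(\sqrt a-\sqrt b)^2$ be the squared Hellinger distance. It is convex in each argument, and its square root is a metric. Define

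$$p_s(y)=p(y-s),\qquad q_k=\sum_sw_k(s)p_s,\qquad \psi(s)=\Delta(p,p_s),\qquad h_k=\mathbb E\,\psi(S_k).$$

Convexity gives $\Delta(p,q_k)\le h_k$. Since $\sqrt\psi$ is subadditive, we also have $h_{\ell k}\le\ell^2h_k$ for every positive integer $\ell$. Thus (2) yields

$$q_{8k}(y+s)\ge\sum_{s'}w_{8k}(s+s')p(y-s')\ge\tfrac18e^{-s^2/(4k)}q_k(y)\tag{3}$$

for $s$ in the support of $S_k$, and

$$\sum_sw_k(s)(1+s^2/k)\big(\psi(s)+h_k+h_{8k}\big)\le C(h_{9k}+h_k+h_{8k})\le Ch_k.\tag{4}$$

The next lemma is a variant of a standard comparison between relative entropy and Hellinger distance (see [21]).

**Lemma 2.** *For densities $a,b$ and any $\Lambda\ge1$,*

$$D(a\|b)\le(3+\ln\Lambda)\,\Delta(a,b)+\int a\ln_+\frac{a}{\Lambda b}.$$

**Proof.** We may assume $b>0$ wherever $a>0$, since otherwise the right side is infinite. Then $D(a\|b)=\int b\,\phi(a/b)$, where $\phi(x)=x\ln x-x+1$.

Write $x=u^2$. For $u\le1$, the inequality $\ln u\le u-1$ gives $\phi(x)\le(2u+1)(u-1)^2\le3(u-1)^2$. For $u\ge1$, it gives

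$$\phi(x)=(u-1)^2\ln x+2(2u-1)\ln u-(u^2-1)\le(3+\ln x)(u-1)^2.$$

Now use $\ln_+x\le\ln\Lambda+\ln_+(x/\Lambda)$, together with $(u-1)^2\le x$ for $x\ge1$, and integrate. □

The main step of the upper bound shows that a wrong string at distance $k$ is eliminated at a rate proportional to $I_k$, whatever the noise.

**Lemma 3.** *Let $\lambda_k=1/(4+\ln k)$ and, where $p(y)>0$, let*

$$R_k(y)=\sum_sw_k(s)\sqrt{p(y+s)/p(y)}.$$

*There is an absolute constant $c_1>0$ such that $\mathbb E\,[R_k(N)^{\lambda_k}]\le1-c_1\lambda_kI_k$.*

**Proof.** Write $\lambda=\lambda_k$ and $R=R_k(N)$. Put

$$\ell=\min\{\ln(1/R),\,1/\lambda\},\qquad \tau=\mathbb E\big[\ell\,\mathbf 1\{R<e^{-4}\}\big].$$

By concavity, $1-R^\lambda-\lambda(1-R)\ge0$. When $R<e^{-4}$ we have $4\le\ell\le1/\lambda$, and the same expression is at least

$$1-e^{-\lambda\ell}-\lambda\ge\lambda\ell/2-\lambda\ge\lambda\ell/4.$$

Since $\mathbb ER=1-h_k/2$, it follows that

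$$1-\mathbb ER^\lambda\ge\lambda(h_k/2+\tau/4).$$

It remains to prove that $I_k\le Ch_k+2\tau$.

Let $b=(q_k+q_{8k})/2$. Jensen's inequality and the symmetry of $w_k$ give $q_k(y)\ge R_k(y)^2p(y)$. Also $q_k(y+s)\ge w_k(s)p(y)$. Combining these with (1) and (3), for $s$ in the support of $S_k$ we get

$$b(y+s)\ge\tfrac1{16}e^{-s^2/k}\big(R_k(y)^2+k^{-1/2}\big)p(y).$$

With $\Lambda_s=16e^{8+s^2/k}$, this gives

$$\int p_s\ln_+\frac{p_s}{\Lambda_sb}\le\mathbb E\ln_+\frac{e^{-8}}{R^2+k^{-1/2}}\le2\tau.$$

Indeed, the last logarithm vanishes unless $R<e^{-4}$, and it is then at most $\min\{2\ln(1/R),\frac12\ln k\}$.

Furthermore, $\Delta(p_s,b)\le2\psi(s)+2\Delta(p,b)\le2\psi(s)+h_k+h_{8k}$. Mutual information is at most the average relative entropy to any fixed output distribution. So Lemma 2 and (4) give

$$
\begin{aligned}
I_k&\le\sum_sw_k(s)D(p_s\|b)\\
&\le\sum_sw_k(s)(14+s^2/k)\big(2\psi(s)+h_k+h_{8k}\big)+2\tau\\
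&\le Ch_k+2\tau.\qquad\square
\end{aligned}
$$

**Theorem 1.** *Let the noise be independent with any distribution $\eta$, and let $a>0$. If $T\ge(4a+5)M(n,\eta)/c_1$, then Algorithm 1 returns the target with probability at least $1-n^{-a}$.*

**Proof.** Condition on the noise values $N_1,\dots,N_T$. Almost surely, $L(z)=\prod_tp(N_t)>0$.

Let $u$ be at distance $k$ from $z$. The differences $f_z(x_t)-f_u(x_t)$ are independent copies of $S_k$. By Markov's inequality applied to $\sqrt{L(u)/L(z)}$,

$$\Pr\big(L(u)\ge L(z)\mid N_1,\dots,N_T\big)\le\prod_tR_k(N_t).$$

Take a union bound over these $u$, use $\min(1,v)\le v^{\lambda_k}$, and then average over the noise. By Lemma 3, the probability that some string at distance $k$ scores at least as well as $z$ is at most

$$\binom nk^{\lambda_k}(1-c_1\lambda_kI_k)^T\le\exp\big(-4(a+1)\lambda_kk\ln(en/k)\big).$$

Since $4+\ln k\le4\sqrt k$, we have $4\lambda_kk\ge\sqrt k$. The function $\sqrt k\ln(en/k)$ takes its minimum over $[1,n]$ at an endpoint, so it is at least $\min\{\ln(en),\sqrt n\}\ge\ln n$. Each distance therefore contributes at most $n^{-a-1}$, and summing over $k$ completes the proof. □

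Taking $a=2$ gives $Q(n,\eta)\le CM(n,\eta)$.

## 3. Adaptive algorithms on noisy OneMax

We now prove the matching lower bound. For a finitely supported integer random variable $U$, independent of $N$, write $J(U)=I(U;U+N)$. Thus $I_k=J(S_k)$, and adding a constant to $U$ does not change $J(U)$.

**Lemma 4.** *(a) If $U,V$ are independent, then*

$$J(U)\le J(U+V)=J(V)+I(U;U+V+N)\le J(U)+J(V).$$

*In particular, $I_k$ is non-decreasing and subadditive in $k$.*

*(b) If $\Pr(U=v)\le A\Pr(V=v)$ for all $v$, then $J(U)\le AJ(V)$.*

**Proof.** With $Y=U+V+N$, the chain rule gives $J(U+V)=I(U,V;Y)=I(U;Y)+J(V)$. Data processing gives $I(U;Y)\le J(U)$. Exchanging the roles of $U$ and $V$ gives $J(U+V)\ge J(U)$.

For (b), the law of $V$ is a mixture in which the law of $U$ has weight $1/A$. Mutual information is non-negative and concave in the input law, so the claim follows. □

Next we show that a query with concentrated fitness is no more informative, up to a constant, than the standard input $S_k$.

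**Lemma 5.** *Suppose $U$ takes values in $\{0,\dots,k\}$ and*

$$\Pr(|U-\mathbb EU|\ge t)\le2e^{1-t^2/k}\qquad\text{for all }t\ge0.\tag{5}$$

*Then $J(2U)\le C_1I_k$, where $C_1=64e^5$.*

**Proof.** Let $r=\lceil\sqrt k\rceil$, let $W$ be independent and uniform on $\{0,\dots,r-1\}$, and put $V=U-\lceil\mathbb EU\rceil+W$. Then $|V|\le2k$.

The event $V=v$ requires $|U-\mathbb EU|\ge|v|-r$, and given $U$ it has probability at most $1/r$. Also

$$\max(|v|-r,0)^2\ge v^2/2-r^2\ge v^2/2-4k.$$

Hence, by (5) and (1), for $|v|\le 2k$,

$$\Pr(V=v)\le\frac{2e^5}{\sqrt k}e^{-v^2/(2k)}\le8e^5w_{8k}(2v).$$

Lemma 4 now gives $J(2U)\le J(2V)\le8e^5I_{8k}\le64e^5I_k$. □

A posterior distribution need not satisfy (5). The following lemma restores (5) for all possible queries at once.

**Lemma 6.** *Let $Z=(Z_1,\dots,Z_k)$ have any distribution on a finite product set. There is a function $G$ of $Z$ with the following properties.*

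*(a) $2H(G)\le\sum_jI(Z_j;G)$.*

*(b) Conditional on any value of $G$ of positive probability, every sum $U=\sum_ja_j(Z_j)$ with $\{0,1\}$-valued functions $a_j$ satisfies (5).*

**Proof.** There are finitely many partitions of the product set. Choose one, with cell label $G$, maximising

$$\sum_jI(Z_j;G)-2H(G).$$

The trivial partition gives zero, which proves (a).

Fix a cell, and take all probabilities conditionally on it. Let $t>0$, let $E$ be the event $U-\mathbb EU\ge t$, and suppose $\theta=\Pr(E)>0$. Splitting the cell according to $E$ cannot increase the maximised quantity. By the chain rule, this means

$$\sum_jI(Z_j;\mathbf 1_E)\le2H(\mathbf 1_E)\le2\theta\ln(e/\theta).$$

Put $\delta_j=\mathbb E[a_j(Z_j)\mid E]-\mathbb E\,a_j(Z_j)$, so that $\sum_j\delta_j\ge t$. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_jI(Z_j;\mathbf 1_E)\ge\theta\sum_jD(P_{Z_j\mid E}\|P_{Z_j})\ge2\theta\sum_j\delta_j^2\ge\frac{2\theta t^2}{k}.$$

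Therefore $\theta\le e^{1-t^2/k}$. Replacing each $a_j$ by $1-a_j$ bounds the other tail. □

For $1\le k\le n/2$, we choose a random target as follows. Take $k$ disjoint blocks of $m=\lfloor n/k\rfloor\ge2$ positions. Independently in each block $j$, choose a uniform position $Z_j$. The target has ones at $Z_1,\dots,Z_k$ and zeros elsewhere, so

$$f_z(x)=n-|x|_1-k+2\sum_{j=1}^kx_{Z_j}.\tag{6}$$

Its entropy is $k\ln m\ge\frac14k\ln(en/k)$.

**Lemma 7.** *For this target distribution, let $\mathcal V$ consist of the random choices of any adaptive algorithm and its first $T$ answers. Then*

$$I(Z;\mathcal V)\le2C_1TI_k.$$

**Proof.** We follow an observer who sees everything the algorithm sees, and more. The observer's initial history $\mathcal F_0$ is the algorithm's random seed.

Before query $t$, apply Lemma 6 to the law of $Z$ given $\mathcal F_{t-1}$, and show the observer the resulting label $G_t$. Taking the first maximising partition in a fixed ordering makes this choice measurable. Then show the answer $Y_t$, and set $\mathcal F_t=(\mathcal F_{t-1},G_t,Y_t)$.

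Consider the potential

$$\Psi(\mathcal F)=2H(Z\mid\mathcal F)-\sum_jH(Z_j\mid\mathcal F).$$

Initially $\Psi(\mathcal F_0)=k\ln m$. Revealing $G_t$ changes the potential by

$$-2H(G_t\mid\mathcal F_{t-1})+\sum_jI(Z_j;G_t\mid\mathcal F_{t-1}),$$

which is non-negative by Lemma 6(a).

Given $(\mathcal F_{t-1},G_t)$, the next query is fixed and its noise is independent of $Z$. By (6) and Lemma 6(b), the answer is a known constant plus $2U+N$, where $U$ satisfies (5). Lemma 5 gives

$$I(Z;Y_t\mid\mathcal F_{t-1},G_t)\le C_1I_k.$$

Revealing $Y_t$ cannot increase the conditional entropy of any $Z_j$. It therefore lowers the potential by at most $2C_1I_k$.

Finally, subadditivity of entropy gives $\Psi(\mathcal F)\le H(Z\mid\mathcal F)$. Hence

$$H(Z\mid\mathcal V)\ge H(Z\mid\mathcal F_T)\ge\Psi(\mathcal F_T)\ge k\ln m-2C_1TI_k.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c>0$ such that $Q(n,\eta)\ge cM(n,\eta)$ for all $n\ge2$ and all distributions $\eta$.*

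**Proof.** Fix $k\le n/2$, and suppose an algorithm with $T$ queries succeeds with probability at least $2/3$. There are $K=m^k\ge2$ equally likely targets. Fano's inequality gives

$$I(Z;\mathcal V)\ge D\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(1/K)\big)\ge c\ln K.$$

By Lemma 7, $T\ge ck\ln(en/k)/I_k$.

For $k>n/2$, we have $k\ln(en/k)\le n\le3\lfloor n/2\rfloor$ and $I_k\ge I_{\lfloor n/2\rfloor}$. These terms of $M$ are therefore at most three times the term at $\lfloor n/2\rfloor$. □

Runtime is often measured as the number of evaluations until the optimum is first queried, whether or not the algorithm recognises it. Enumeration achieves this in $2^n$ steps under any noise, so some restriction on $M$ is needed in this setting.

**Theorem 3.** *Let $B(n,\eta)$ be the infimum, over adaptive algorithms, of the worst-case expected number of evaluations until $z$ is first queried. Then*

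$$c\min\{M(n,\eta),e^{\sqrt n}\}\le B(n,\eta)\le CM(n,\eta).$$

**Proof.** For the upper bound, repeat Algorithm 1 with $a=2$, evaluating each output.

For the lower bound we may assume $n$ is large, since $B\ge1$. Put $k_0=\lceil\sqrt n\rceil$. For $k<k_0$, Lemma 4 gives $I_{k_0}\le2(k_0/k)I_k$, and also $\ln(en/k)\le4\ln(en/k_0)$. Together with the last step of Theorem 2, this shows that some $k\in[k_0,n/2]$ satisfies $k\ln m/I_k\ge cM$. For large $n$, every such $k$ has $k\ln m\ge3(\sqrt n+1)$.

Suppose an algorithm has worst-case expected runtime $\beta$, and let $T=\lceil3\beta\rceil\le4\beta$. If $T>e^{\sqrt n}$, we are done. Otherwise, note that the target is among the first $T$ queries with probability at least $2/3$. Conditioning on whether this happens gives

$$H(Z\mid\mathcal V)\le\ln2+\ln T+\tfrac13k\ln m\le\tfrac23k\ln m.$$

Lemma 7 then gives $T\ge cM$. □

## 4. The complexity under various noise models

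### 4.1. Noise of a fixed shape

To evaluate $M$ in examples, we compare $I_k$ with Hellinger distances between shifts of the noise.

**Lemma 8.** *For every $\eta$ and $k$,*

$$\tfrac14h_{2k}\le I_k\le C\sum_{j\ge0:\,2^j\le k}h_{2^j}.\tag{7}$$

*If $A\ge1$ and $\Pr(|N|\le A)\ge1/2$, then also*

$$I_k\ge\tfrac12\ln\frac{\sqrt k}{4A}-\ln2.\tag{8}$$

**Proof.** We have $\psi(s-s')\le2\Delta(p_s,q_k)+2\Delta(p_{s'},q_k)$. Averaging over $s,s'$ and using $\Delta\le D$ gives the left side of (7).

By Lemma 4(a),

$$I_{2k}-I_k\le\sum_sw_k(s)\,D\big(q_k(\cdot-s)\,\|\,q_{8k}\big).$$

Apply Lemma 2 with $\Lambda=8e^{s^2/(4k)}$. The integral term vanishes by (3), and the triangle inequality gives

$$\Delta\big(q_k(\cdot-s),q_{8k}\big)\le3\big(h_k+\psi(s)+h_{8k}\big).$$

By (4), $I_{2k}-I_k\le Ch_k$. Since $p_{\pm1}\le2q_1$, Lemma 2 also gives $I_1\le Ch_1$. Summing over powers of two and using monotonicity proves (7).

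For (8), let $Y=S_k+N$. The event $|Y-S_k|\le A$ has probability at least $1/2$ under the joint law. By (1), it has probability at most $2(A+1)/\sqrt k\le4A/\sqrt k$ under the product of the marginals. Apply data processing to its indicator. □

Say that a Lebesgue density $\varphi$ has *exponent* $\alpha\in(0,2]$ if

$$\int\Big(\sqrt{\varphi(y)}-\sqrt{\varphi(y-t)}\Big)^2dy=\Theta(|t|^\alpha)\qquad\text{as }t\to0.$$

Densities with finite Fisher information have exponent 2, since $\sqrt\varphi$ then has a square-integrable derivative. These include the Gaussian, Laplace, logistic and Cauchy densities.

For the standard uniform and exponential densities, the integral equals $2\min(1,|t|)$ and $2(1-e^{-|t|/2})$ respectively, so the exponent is 1.

The gamma density of shape $\alpha<2$ has exponent $\alpha$. For small $t>0$, the interval $[0,2t]$ contributes $\Theta(t^\alpha)$, and the rest contributes $O(t^2\int_t^\infty y^{\alpha-3}dy)=O(t^\alpha)$.

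**Theorem 4.** *Let $N=\sigma N_0$, where $\sigma\ge1$ and $N_0$ has a fixed density $\varphi$ of exponent $\alpha$. With constants depending only on $\varphi$,*

$$
Q(n,\eta)=\begin{cases}
\Theta\left(\dfrac{n}{\ln(1+n/\sigma^2)}+\sigma^2\ln n\right)&\text{if }\alpha=2,\\[3mm]
\Theta\left(\dfrac{n}{\ln(1+(\sqrt n/\sigma)^\alpha)}\right)&\text{if }\alpha<2.
\end{cases}
$$

**Proof.** The integral defining the exponent is continuous in $t$, positive for $t\ne0$, and tends to 2 as $|t|\to\infty$. Hence $\psi(s)=\Theta(\min(1,|s|/\sigma)^\alpha)$.

We have $\mathbb E|S_k|^\alpha\le k^{\alpha/2}$, and the Paley–Zygmund inequality gives $\Pr(|S_k|\ge\sqrt k/2)\ge3/16$. So $h_k=\Theta(\min(1,\sqrt k/\sigma)^\alpha)$. Now (7), and (8) with $A=O(\sigma)$, give

$$I_k=\Theta\big(\ln(1+(\sqrt k/\sigma)^\alpha)\big).$$

The stated lower bounds are the terms $k=n$ and $k=1$ of $M$. It remains to bound the other terms.

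For $\alpha<2$, concavity gives

$$\ln(1+(\sqrt k/\sigma)^\alpha)\ge(k/n)^{\alpha/2}\ln(1+(\sqrt n/\sigma)^\alpha).$$

Since $(k/n)^{1-\alpha/2}\ln(en/k)$ is bounded, the term $k=n$ dominates up to a constant.

For $\alpha=2$, the terms with $k\le\sigma^2$ are $O(\sigma^2\ln n)$. For $k>\sigma^2$,

$$\ln(1+n/\sigma^2)\le\ln(1+k/\sigma^2)+\ln(n/k)\le2\ln(en/k)\ln(1+k/\sigma^2).$$

Since $(k/n)\ln^2(en/k)$ is bounded, these terms are $O(n/\ln(1+n/\sigma^2))$. □

**Table 1.** OneMax with additive noise $\sigma N_0$. The first row is the earlier upper bound. The other rows give the complexity over all adaptive algorithms.

| Noise shape | $1\le\sigma\le\sqrt n$ | $\sigma\ge\sqrt n$ |
|---|---|---|
| Unimodal, finite variance (Voting [7,8]) | $O(n\ln n)$ | $O(\sigma^2\ln n)$ |
| Gaussian, Laplace, logistic, Cauchy | $\Theta\big(n/\ln(1+n/\sigma^2)+\sigma^2\ln n\big)$ | $\Theta(\sigma^2\ln n)$ |
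| Uniform, exponential | $\Theta\big(n/\ln(1+n/\sigma^2)\big)$ | $\Theta(\sigma\sqrt n)$ |
| Gamma of shape $\alpha<2$ | $\Theta\big(n/\ln(1+n/\sigma^2)\big)$ | $\Theta(\sigma^\alpha n^{1-\alpha/2})$ |

Thus, for $\sigma\ge\sqrt n$, the Voting algorithm itself has optimal order for every fixed unimodal shape with finite variance and exponent 2. For shapes of smaller exponent, its bound can be improved by a factor of order $(\sigma/\sqrt n)^{2-\alpha}\ln n$, and no further.

### 4.2. Unknown and changing noise

Let $\mathcal H$ be a convex, weakly compact set of distributions on $\mathbb R$. Call a noise sequence *admissible* if it is independent of the algorithm's random choices, and the law of each $N_t$ given $N_1,\dots,N_{t-1}$ almost surely belongs to $\mathcal H$. The algorithm knows only $\mathcal H$.

We replace maximum likelihood by pairwise contests between candidate strings. Estimation by robust pairwise tests goes back to Le Cam and Birgé [22], and constructing such tests by a minimax argument is developed in [23].

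**Theorem 5.** *Let $\mathcal H$ be convex and weakly compact, with $M^*=\sup_{\eta\in\mathcal H}M(n,\eta)$ finite, and let $a>0$. One batch of $O((a+1)M^*)$ uniform queries identifies the target with probability at least $1-n^{-a}$ under every admissible noise sequence. Any adaptive algorithm that succeeds with probability at least $2/3$ for all targets and admissible sequences needs $\Omega(M^*)$ queries.*

**Proof.** The lower bound follows from Theorem 2, since independent noise from any one member of $\mathcal H$ is admissible.

For a bounded continuous function $g$, define

$$R_{k,g}(y)=\sum_sw_k(s)e^{g(y+s)-g(y)},\qquad F_k(g,\eta)=\int R_{k,g}^{\lambda_k}\,d\eta.$$

The function $F_k$ is affine and weakly continuous in $\eta$. It is continuous in $g$ for the supremum norm, and it is convex in $g$ because $\ln R_{k,g}(y)$ is.

Fix $\eta$, and clip $\frac12\ln p$ to the interval $[-A,A]$ to obtain $g_A$. Where $p>0$, we have $R_{k,g_A}\le1+R_k$ and $R_{k,g_A}\to R_k$ as $A\to\infty$. Each $g_A$ is in turn a limit of continuous functions bounded by $A$, almost everywhere for the finite measure $\sum_{|s|\le k}p_s\,d\nu$. Dominated convergence and Lemma 3 give

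$$\inf_gF_k(g,\eta)\le1-c_1\lambda_k\,k\ln(en/k)/M^*.$$

Sion's minimax theorem [24] allows infimum and supremum to be exchanged for a separately continuous convex–concave function on convex sets, one of which is compact. Hence there is a single function $g_k$ with

$$F_k(g_k,\eta)\le1-\tfrac12c_1\lambda_k\,k\ln(en/k)/M^*\qquad\text{for all }\eta\in\mathcal H.\tag{9}$$

For strings $u,v$ at distance $k$, say that $u$ *beats* $v$ if

$$\sum_tg_k(y_t-f_u(x_t))>\sum_tg_k(y_t-f_v(x_t)).$$

At most one string beats all the others. Return that string if it exists.

Given the noise, the probability that $z$ fails to beat a fixed string at distance $k$ is at most $\prod_tR_{k,g_k}(N_t)$, by Markov's inequality. Conditioning successively on earlier noise values bounds the expectation of the $\lambda_k$-th power of this product by the $T$-th power of the right side of (9). The calculation in Theorem 1 now applies with $c_1/2$ in place of $c_1$. □

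For example, take all distributions with $\mathbb E|N|\le\sigma$, where $\sigma\ge1$. This family is convex, tight and weakly closed, so the theorem applies. Inequality (8) holds with $A=2\sigma$, and gives $I_K\ge1$ for some $K=O(\sigma^2)$. Subadditivity then gives $I_k\ge k/(2K)$ for $k\le K$. Together with (8), this yields $I_k\ge c\ln(1+k/\sigma^2)$ for all $k$. The Gaussian bound of Theorem 4 is therefore attained by one algorithm for the whole family, without unimodality or finite variance.

### 4.3. Fitness-dependent noise

The optimality of one-shot sampling can fail when the noise distribution depends on the fitness.

**Theorem 6.** *Let $n$ be a sufficiently large power of two. Suppose the oracle is exact when $f_z(x)\ge n/2+2\sqrt{n\ln n}$, and otherwise adds independent centred Gaussian noise of standard deviation $\sigma=n^2$. To identify the target with probability $2/3$, one round needs $\Omega(n^4\ln n)$ queries, whereas $O(n^3\ln n)$ queries suffice in two rounds.*

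**Proof.** Applying the same uniformly random bit mask to all queries makes the target effectively uniform. For a uniform target, Hoeffding's inequality shows that a fixed query is answered exactly with probability at most $n^{-8}$.

A successful one-shot algorithm with at most $n^5$ queries therefore gives one with success probability at least $2/3-n^{-3}$ under ordinary Gaussian noise. A majority over a constant number of runs raises this to $2/3$. Theorem 4 gives the lower bound.

For the upper bound, write strings in $\pm1$ notation, so that $f_z(x)=n/2+\langle x,z\rangle/2$. In the first round, query each row of an $n\times n$ Hadamard matrix $r=\lceil576n^2\ln n\rceil$ times, and compute the weighted vote

$$v=\frac2{rn}\sum_t(y_t-n/2)\,x_t.$$

Except with probability $n^{-7}$, this round agrees with one run under ordinary Gaussian noise. In that model, orthogonality makes the coordinates of $v-z$ independent centred Gaussians of variance $4\sigma^2/(rn)$.

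A standard Gaussian lies in $[0,t]$ with probability at least $t/3$ for $0\le t\le1$. So the bits of $\operatorname{sign}(v)$ are independently correct with probability at least $1/2+4\sqrt{(\ln n)/n}$. By Hoeffding's inequality, this string has fitness at least $n/2+3\sqrt{n\ln n}$ with probability at least $1-n^{-2}$.

In that case, the string and its $n$ neighbours are all evaluated exactly. Querying them in the second round reveals $z$. □

## 5. Conclusions

We have determined, up to absolute constants, the number of evaluations needed to identify the OneMax target under every known distribution of independent additive noise. Uniform one-shot sampling always attains this order. The success of the Voting algorithm without adaptation therefore reflects a property of the problem. That property survives uncertainty within a convex, weakly compact family of noise laws, but can fail when the noise depends on the fitness.

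Voting attains the optimal order efficiently for large Gaussian noise and similar shapes. Our general algorithm takes exponential time to process its answers. It remains open whether $O(M(n,\eta))$ evaluations can always be combined with computation polynomial in $n$ and $M$, given access to the noise density.
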